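# Three Sellers Suffice: Online Allocation of Bounded Demand into White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A marketplace that routes orders controls what its sellers can forecast, and therefore how much safety stock they hold. This lever is understood for stationary Gaussian demand and linear rules. We study it for any bounded demand process with known law over $T$ periods, allowing the platform to randomize. With $N\ge3$ sellers, the platform can split each period's demand as it arrives so that every seller receives its mean share plus exactly i.i.d. noise. Every noise level above a constant times $\bar\kappa\log(2T)/N$ is attainable, where $\bar\kappa$ is the larger of the amplitude and the subgaussian constant of centered demand. The noise can be Gaussian. It can also be bounded, in which case a level of order $\bar\kappa/N$ is necessary, and integer demand with a large enough mean can be allocated in nonnegative whole orders. Two sellers do not suffice for Gaussian noise, and the logarithm cannot be replaced by a factor of smaller order than $(\log T/\log\log T)^{1/4}$. For bounded vectors, this gives an online form of the three-Gaussians theorem that resolved Talagrand's convexity problem.

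**Keywords:** Inventory control; Dynamic demand allocation; Forecastability; Subgaussian processes; Causal couplings.

## 1. Introduction

Sellers on a marketplace replenish from their own sales histories, and the platform's routing rule produces those histories. Caldentey and Xie (2026) built a theory of indirect inventory control on this observation. For stationary Gaussian demand, they show that linear rules can give all sellers any common one-step root mean squared forecast error (root MSFE) above that of an even split. The platform's problem then becomes the choice of one number.

That theory depends on spectral factorization, which determines optimal forecasts for Gaussian demand but not in general. The seller streams it produces are serially correlated, differ in law across sellers, and can be negative. Caldentey and Xie list stronger forms of neutrality and nonstationary demand as open directions. We ask how far the mechanism extends:

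*When can a platform that sees demand only as it arrives leave every seller with a history that says nothing about its future sales?*

We call such an allocation *white*. It treats sellers identically at every forecast horizon, and it makes the textbook i.i.d. inventory model exactly correct for each of them. Gaussian demand is easily whitened by adding independent noise with complementary covariance. By Cramér's theorem, independent noise can never make a non-Gaussian stream Gaussian. In general the noise must respond to demand, and the platform must choose it without knowing what today's allocation will reveal about tomorrow.

We obtain three results for bounded demand over a finite horizon. First, three sellers suffice, at a noise level within a logarithmic factor of an elementary lower bound (Theorem 1). No stationarity, Markov or mixing assumption is needed. Second, the Gaussian inventory formulas therefore hold exactly for such demand, and a bounded version of the policy uses only nonnegative whole orders when volume is high enough (Corollaries 1 and 2). Third, some dependence on the horizon is unavoidable, even for demand that a platform with foresight could whiten at a constant noise level (Theorem 2).

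**Roadmap.** Section 2 reviews related work and Section 3 sets up the model. Section 4 develops the two tools behind the main theorem, which appears in Section 5. Section 6 gives the lower-bound example. Section 7 discusses limitations and Section 8 concludes. Proofs are in the Appendix.

## 2. Related Literature

### 2.1. Forecastability and inventory

What an order stream reveals about demand is a central question in supply chains (Lee et al. 2000, Gaur et al. 2005). Recent work designs that stream through inner–outer factorization (Caldentey et al. 2025, Talwai et al. 2026). The marketplace model and the idea of choosing sellers' forecast errors through routing are due to Caldentey and Xie (2026). These papers work with linear time-series models.

### 2.2. Sums of dependent vectors with prescribed laws

Mao et al. (2019) characterize sums of three or more uniform variables. Song (2026) showed that Talagrand's convexity problem is equivalent to writing every subgaussian vector as a sum of boundedly many standard Gaussian vectors. Building on van Handel (2025), Hua, Song and Tudose (2026) proved that three suffice after a universal rescaling.

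Their theorem is the closest result to ours. It produces a white Gaussian allocation for a platform that knows the whole demand path in advance, because its coupling is a function of that path. Three Gaussians also appear in online discrepancy (Liu et al. 2022, Aden-Ali 2026), where an algorithm chooses signs and each prefix sum is represented separately. Davis and Power (2026) give a sequential convex comparison for martingale differences. In our problem the process is exogenous and may be highly predictable.

### 2.3. Methods

Our separation condition is the entropy form of hypercontractivity (Ahlswede and Gács 1976, Carlen and Cordero-Erausquin 2009). We also use innovations (Kailath 1968) and chaining by mutual information (Asadi et al. 2018, Liu 2025). Measuring a random vector through a family of noisy channels is in the spirit of Zadik (2026) and Liu and Zadik (2026). The duality in Lemma A1 is a quantitative relative of the one behind common priors (Samet 1998).

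**Positioning and contributions.** To our knowledge, no online decomposition into a fixed number of white summands, with polylogarithmic loss, was known for general bounded subgaussian processes. The new step is a pair of implications. Demand can be concealed from two observers who share little information, and concealment keeps their shared information small. A fixed point makes both hold at once.

## 3. Model Setup

◇ **Market demand.** Demand in period $t\in[T]$ is $D_t$, with mean $\mu_t$. Write $X_t=D_t-\mu_t$. We use $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean product and norm on $\mathbb R^T$.

**Assumption 1.** The platform knows the law of $X$, and $0<a:=\max_t\|X_t\|_\infty<\infty$.

Let $\kappa$ be the least constant such that
$$\mathbb E e^{\langle v,X\rangle}\le e^{\kappa^2|v|^2/2}\qquad\text{for all }v\in\mathbb R^T,$$
and put $\bar\kappa=\max\{a,\kappa\}$. For many standard models $\kappa$ does not grow with $T$. For example, suppose $|\mathbb E[X_t\mid X_{\le t-j}]|\le a_j$ for all $t$. Splitting $X_t$ into its forecast revisions and applying Azuma's bound gives $\kappa\le\sum_{j\ge0}a_j$.

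◇ **Admissible policies.** There are $N$ sellers, and each observes only its own stream.

**Definition 1.** A policy is *admissible* if $\sum_nD_{nt}=D_t$ in every period, and each $D_{nt}$ is a function of $D_1,\dots,D_t$ and of a private random seed independent of demand. Any process generated in this way is called *causal*.

◇ **Neutral and white policies.** We use a stronger notion of neutrality than equal means and equal one-step errors.

**Definition 2.** An admissible policy is *neutral* if all sellers' streams have the same law. It is *white at level $\sigma$ with shape $q$* if
$$D_{nt}=\mu_t/N+\sigma Z_{nt},$$
where, for each $n$, the variables $Z_{n1},\dots,Z_{nT}$ are i.i.d. with law $q$.

Different sellers' streams may be dependent. We use two shapes. The *Gaussian shape* is $\mathcal N(0,1)$. The *bounded shape* is the law of $\sqrt{3/5}\,(\zeta+U+U')$, where $\zeta$ is a fair sign, $U,U'$ are uniform on $[-1,1]$, and the three are independent. It is supported inside $[-3,3]$. Both shapes have variance one and subgaussian constant one, so $\sigma$ is each seller's root MSFE.

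## 4. Preliminaries

### 4.1. Necessary conditions

**Proposition 1.** *(a) A white policy with either shape has $\sigma\ge\kappa/N$. With the bounded shape it also has $\sigma\ge a/(3N)$.*

*(b) If $N=2$ and $X_1$ is a fair sign, no white policy with Gaussian shape exists at any level.*

Part (b) is a known parity obstruction (Liu et al. 2022).

### 4.2. Separation permits concealment

Let $(\Omega,P)$ be a finite probability space with full support, carrying filtrations $\mathcal G^1_t,\mathcal G^2_t\subseteq\mathcal F_t$ for $t\in[T]$. Here $\mathcal F_t$ is what the platform knows when it allocates period $t$, and $\mathcal G^i_t$ is what observer $i$ knows just before. For a law $\nu$ on $\Omega$, let $\mathrm{KL}(\nu)$ be its relative entropy with respect to $P$. Let $\mathrm{KL}_i(\nu)$ be the relative entropy of the restrictions to $\mathcal G^i_T$.

**Definition 3.** The observers are *separated* if, for every $\nu$,
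$$\mathrm{KL}_1(\nu)+\mathrm{KL}_2(\nu)\le\tfrac32\,\mathrm{KL}(\nu).\tag{1}$$

Independent observers satisfy this inequality with constant $1$. If both can observe the same nontrivial event, the best constant is $2$.

**Definition 4.** An $\mathcal F$-adapted process $A$ is *concealed from observer $i$* if $|A_t|\le1$ and
$$\mathbb E\exp\big(\langle\phi,A\rangle-\tfrac12|\phi|^2\big)\le1\tag{2}$$
for every $\mathcal G^i$-adapted $\phi$. The set of such processes is $\mathcal C^i(P)$. An $\mathcal F$-adapted process is *normalized* if it is bounded by one and satisfies (2) for deterministic $\phi$.

The set $\mathcal C^i(P)$ is compact and convex, and it contains $0$. Scaling $\phi$ to zero in (2) shows that its members satisfy $\mathbb E[A_t\mid\mathcal G^i_t]=0$.

**Proposition 2 (Splitting).** *Suppose the observers are separated and $X$ is normalized.*

*(a) For every integer $J\ge1$ there are $A^i\in\mathcal C^i(P)$ such that $R=X-100J(A^1+A^2)$ satisfies*
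$$\log\mathbb E\exp\big(|R|^2/(231J)^2\big)\le2^{-J}T.$$

*(b) For $J=68+\lceil5\log_2T\rceil$ there are $A^i\in\mathcal C^i(P)$ with $X=1500J(A^1+A^2)$.*

### 4.3. Concealment preserves separation

In our application, the split itself generates the observers' information. Let $X$ have finite support, and set
$$\Omega=\operatorname{supp}(X)\times\{\pm1\}^{2T},\qquad \mathcal F_t=\sigma(X_{\le t},\xi^1_{<t},\xi^2_{<t}),\qquad\mathcal G^i_t=\sigma(\xi^i_{<t}).$$
Let $\mathcal A$ be the cube of pairs $A=(A^1,A^2)$ of $\mathcal F$-adapted processes bounded by one. Each $A\in\mathcal A$ defines a law with full support,
$$P_A(x,\xi)=\mathbb P(X=x)\prod_{t,i}\frac{1+\xi^i_tA^i_t/10}{2}.\tag{3}$$
The platform realizes (3) causally by drawing two independent signs in period $t$, with means $A^1_t/10$ and $A^2_t/10$. Call $A$ *self-consistent* if $A^i\in\mathcal C^i(P_A)$ for $i=1,2$.

**Lemma 1.** *If $A$ is self-consistent, each $\xi^i$ is a sequence of independent fair signs under $P_A$. Moreover, the observers are separated under $P_{A'}$ for all $A'$ in a neighborhood of $A$.*

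## 5. White Allocation Policies

Kakutani's theorem joins Proposition 2 to Lemma 1. To state the result, define the predictability of a process from its own past by
$$\Pi(M)=\sum_t\mathbb E\Big[\big(\mathbb E[M_t\mid M_{<t}]\big)^2\Big].$$

**Proposition 3.** *Under Assumption 1, there are causal processes with $X=M^1+M^2+M^3$ and $|M^j_t|\le B$, in each of the following forms.*

*(a) $B=C_0\bar\kappa\log(2T)$ for a universal $C_0$, and $\Pi(M^j)=0$ for all $j$.*

*(b) For any integer $J\ge1$, $B=3000J\bar\kappa$, and $\Pi(M^j)\le2^{-J}B^2T$ for all $j$.*

It remains to give the streams a common i.i.d. law. Each seller's part is randomized, and the error this creates is passed to two other sellers in pieces that carry no information.

**Theorem 1.** *There is a universal constant $C$ such that the following holds for all $N\ge3$, all $T\ge1$, and all demand processes satisfying Assumption 1.*

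*(a) A white policy with Gaussian shape exists at every level*
$$\sigma\ \ge\ \frac{C\kappa}{N}\log\frac{2T\bar\kappa}{\kappa}.$$

*(b) A white policy with bounded shape exists at every level*
$$\sigma\ \ge\ \frac{C\bar\kappa}{N}\log(2T).$$

*(c) Let $0<\epsilon\le1/2$ and $\sigma\ge C\bar\kappa\log(1/\epsilon)/N$. For either shape, there is a neutral policy under which each seller's stream has relative entropy at most $\epsilon T$ with respect to the white law at level $\sigma$.*

By Proposition 1, the thresholds in (a) and (b) are optimal up to the logarithm for each individual demand process, and the number three in (a) is optimal. The threshold in (c) does not depend on the horizon.

### 5.1. Inventory and whole orders

**Corollary 1.** *Suppose $\mu_t\equiv\mu$, and use the policy of Theorem 1(a). Consider a seller with lead time $L$, holding cost $h$ and backorder cost $b$. For every lead-time window within the horizon and almost every history, its newsvendor base-stock level is*
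$$(L+1)\frac{\mu}{N}+\Phi^{-1}\!\Big(\frac b{h+b}\Big)\,\sigma\sqrt{L+1}.$$

For $L=0$, this is the base-stock rule from which Caldentey and Xie derive their adoption thresholds and platform payoff $V(\sigma)$. Those formulas are therefore exact for arbitrary bounded demand with constant mean, at every level covered by Theorem 1(a). As in their model, Gaussian allocations can be negative. The bounded shape avoids this.

**Corollary 2.** *Suppose $N\ge3$, Assumption 1 holds, demand is integer valued, and*
$$C\bar\kappa\log(2T)\le N\sigma\le\tfrac13\min_t\mu_t.$$
*Then some neutral policy allocates only nonnegative integers and makes each seller's stream independent over time. Each $D_{nt}$ has the law of an unbiased random rounding of $\mu_t/N+\sigma Z$, where $Z$ has the bounded shape.*

## 6. Illustrative Example: The Value of Foresight

Fix $k\ge6$ and a $k$-ary tree of height $k$. Give each leaf a list of $k$ independent fair signs. Then process the heights $h=1,\dots,k$ in order. Each child of a node $v$ at height $h$ holds a list of $k2^{h-1}$ signs. Write $\theta_{v,\ell,i}$ for entry $\ell$ in the list of child $i$.

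1. For each such $v$ and each position $\ell$, draw a fresh fair sign $x_{v,\ell}$. Create $k$ periods with
$$X_{(v,\ell,i)}=x_{v,\ell}\,\theta_{v,\ell,i},\qquad i\in[k].$$
2. After all periods at this height, draw for each $v$ an independent uniform ordered pair $(i_v,j_v)$ of distinct children. The list of $v$ is the concatenation of their two lists.

Demand is $D_t=\mu+X_t$ for any $\mu\ge1$.

**Theorem 2.** *This process has $T\le2k^{k+1}$, $a=1$ and $\kappa\le\sqrt2$. With foresight, $X$ is a sum of three sequences of i.i.d. fair signs. However, for every $N$, every admissible white policy with either shape satisfies*
$$N\sigma\ge k^{1/4}/3.$$
*Hence the logarithms in Theorem 1(a) and (b) cannot be replaced by $o\big((\log T/\log\log T)^{1/4}\big)$.*

The platform cannot decorrelate all pairs among $k$ periods, and the pair that matters is drawn only afterwards. The leaks then accumulate over the $k$ heights. Related obstructions occur in online rounding (Buchbinder et al. 2021) and oblivious contention resolution (Fu et al. 2021).

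## 7. Discussion

Theorem 1 is an existence result. Its constants are large and unoptimized, and the fixed point gives no efficient algorithm. The policy uses the demand law and the whole history, and it allocates each period's total as a batch. The guarantee concerns a seller's own history, so sellers who pool data or observe market demand may forecast better.

We have not determined the exact cost of lacking foresight. Its exponent in $\log T$ lies between $1/4$ and $1$.

## 8. Conclusion

A platform's control over forecastability does not depend on Gaussian or stationary demand. With three sellers it can remove all predictive content from their histories for any bounded demand process. The noise required is determined, up to a logarithm, by the amplitude and the subgaussian constant of demand. The sharp power of that logarithm, and efficient policies for structured demand, remain open.

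## Appendix A. Proofs

We use the chain rule and data processing for relative entropy, Pinsker's inequality, Hoeffding's lemma, and the Gibbs inequality
$$\mathbb E_\nu f\le\mathrm{KL}(\nu)+\log\mathbb E_Pe^f.$$

**Proof of Proposition 1.** Since $X=\sigma\sum_nZ_n$, Hölder's inequality gives $\mathbb Ee^{\langle v,X\rangle}\le e^{N^2\sigma^2|v|^2/2}$. For the bounded shape, $|X_t|\le3N\sigma$. This proves (a). In (b), $\cos(\pi\sigma Z_{11})=-\cos(\pi\sigma Z_{21})$, yet both cosines have positive mean. ∎

**Proof of Proposition 2(a).** Put $\varepsilon=2^{-J}T$ and $\beta=231J$. Fix a law $\nu$ with full support and a nonzero adapted process $h$. Write
$$\Delta=\mathrm{KL}(\nu),\qquad\|h\|^2=\mathbb E_\nu|h|^2,\qquad\eta=\|h\|\sqrt{\Delta+\varepsilon}.$$
Let $\omega$ denote the sample point. Let $W$ be independent of $\omega$, with i.i.d. coordinates of density $e^{-|w|}/2$. For $0\le k\le J$, set
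$$\lambda_k=2^k\frac{\sqrt{\Delta+\varepsilon}}{\|h\|},\qquad I_k=I_\nu(\omega;\lambda_kh+W),\qquad S=\max_k\frac{I_k}{\lambda_k},$$
where $I_\nu$ is mutual information when $\omega\sim\nu$. We bound the correlation of $h$ with $X$ in terms of $S$, and then bound $S$ by the correlation of $h$ with concealed processes.

*Step 1: $\mathbb E_\nu\langle h,X\rangle\le25JS+6\eta$.*

Let $\rho(x)=x^2/2$ for $|x|\le1$ and $\rho(x)=|x|-\frac12$ otherwise. For vectors, sum $\rho$ over the coordinates. Splitting $v$ into its clipping to $[-1,1]^T$ and the remainder gives $\log\mathbb E_Pe^{\langle v,X\rangle}\le\rho(v)$. For any finitely valued $V$ coupled with $\omega\sim\nu$, the Gibbs inequality applied conditionally on $V$ then gives
$$\mathbb E\langle V,X\rangle\le\mathbb E\rho(V)+I(\omega;V)+\Delta.\tag{A1}$$

Let $U=\lambda_kh+W$, with conditional density $p_\omega$. Draw $\omega'$ from the posterior given $U$, and put $h^k=h(\omega')$. For two Laplace densities whose centers differ by $x$,
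$$-\log\int\sqrt{pp'}=\frac{|x|}2-\log\Big(1+\frac{|x|}2\Big)\ge\frac{\rho(x)}6,$$
where the inequality follows by comparing derivatives. Let $r$ be the density of $U$ given $(\omega,\omega')$. By Jensen's inequality,
$$-2\log\int\sqrt{p_\omega p_{\omega'}}\le\mathrm{KL}(r\|p_\omega)+\mathrm{KL}(r\|p_{\omega'}).$$
By symmetry, each term on the right has mean $I(U;\omega'\mid\omega)=I_k-I(\omega;\omega')\le I_k$. Therefore
$$\mathbb E\rho\big(\lambda_k(h-h^k)\big)\le6I_k.\tag{A2}$$

Take $h^0,\dots,h^J$ conditionally independent given $\omega$. For $k<J$, apply (A1) to
$$V=\tfrac12\lambda_k(h^{k+1}-h^k)=\tfrac14\lambda_{k+1}(h^{k+1}-h)+\tfrac12\lambda_k(h-h^k).$$
Convexity and (A2) give $\mathbb E\rho(V)\le\frac32I_{k+1}+3I_k$, and $I(\omega;V)\le I_k+I_{k+1}$. Hence
$$\mathbb E\langle h^{k+1}-h^k,X\rangle\le18S+2\Delta/\lambda_k.$$
Since $h^0$ has the law of $h$, (A1) also gives
$$\mathbb E\langle h^0,X\rangle\le\lambda_0\|h\|^2/2+S+\Delta/\lambda_0.$$
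Finally, $|X_t|\le1$, $|x|\le\rho(x)+\frac12$ and (A2) give
$$\mathbb E\langle h-h^J,X\rangle\le6S+T/(2\lambda_J)=6S+\varepsilon/(2\lambda_0).$$
These bounds sum to at most $(18J+7)S+5.5\eta$.

*Step 2: there are $A^i\in\mathcal C^i(P)$ with $S\le4\,\mathbb E_\nu\langle h,A^1+A^2\rangle+9\eta$.*

Let $\lambda=\lambda_k$ attain $S$, and put $U=\lambda h+W$. Fix $i$, and let $\mathcal H_t=\mathcal G^i_t\vee\sigma(U_{<t})$. Let $m_t$ be the median of $U_t$ given $\mathcal H_t$ under $\nu$, and define
$$\psi_t=\operatorname{sign}(U_t-m_t),\qquad x_t=\lambda h_t-m_t,\qquad c_t=\mathbb E_P[\psi_t\mid\mathcal H_t].$$
Under both $P$ and $\nu$,
$$\mathbb E[\psi_t\mid\omega,W_{<t}]=s(x_t),\qquad\text{where } s(x)=\operatorname{sign}(x)(1-e^{-|x|}).$$
Let $A^i_t$ be the average of $\frac12(s(x_t)-c_t)$ over $W$. It is $\mathcal F_t$-measurable and bounded by one.

Under $P$, $\psi_t-c_t$ is a martingale difference given $\mathcal H_t$, and $s(x_t)-\psi_t$ is one given $\sigma(\omega,W_{<t})$. Each has conditional range of length two. A $\mathcal G^i$-adapted $\phi$ is predictable in both filtrations, so both processes satisfy (2) by Hoeffding's lemma. Averaging them and applying Jensen's inequality in $W$ shows that $A^i\in\mathcal C^i(P)$.

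Under $\nu$, $s(x_t)$ has mean zero given $\mathcal H_t$. Hence
$$\lambda\,\mathbb E_\nu[h_ts(x_t)]=\mathbb E_\nu[x_ts(x_t)]\ge\mathbb E_\nu\big[|x_t|-1+e^{-|x_t|}\big].$$
The last bracket is the relative entropy between the Laplace laws centered at $\lambda h_t$ and at $m_t$. Let $Q$ be the law that draws each $U_t$ in turn from the Laplace law centered at $m_t$. By the chain rule, the right sides sum over $t$ to $\mathbb E_\nu\mathrm{KL}(p_\omega\|Q)$. Since $Q$ depends on $\omega$ only through $\mathcal G^i_T$, this is at least
$$I_\nu(\omega;U\mid\mathcal G^i_T)=I_k-I_\nu(U;\mathcal G^i_T).$$
Next, $\mathbb E_\nu[\psi_t\mid\mathcal H_t]=0$. Pinsker's inequality for the two conditional laws of $U_t$, followed by the chain rule, gives $\mathbb E_\nu|c|^2\le2\Delta$. Thus
$$2\,\mathbb E_\nu\langle h,A^i\rangle\ge\frac{I_k-I_\nu(U;\mathcal G^i_T)}{\lambda}-\sqrt2\,\eta.$$
Applying (1) to the posterior $\nu(\cdot\mid U)$ and averaging gives $\sum_iI_\nu(U;\mathcal G^i_T)\le\frac32(I_k+\Delta)$. Also $\Delta/\lambda\le\eta$. Summing over $i$,
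$$2\,\mathbb E_\nu\langle h,A^1+A^2\rangle\ge S/2-(3/2+2\sqrt2)\,\eta,$$
which proves Step 2.

*Step 3: choosing $\nu$ and $h$.*

Let $\mathcal K=100J(\mathcal C^1(P)+\mathcal C^2(P))$. By Steps 1 and 2, for every $\nu$ and $h$ as above there is $Y'\in\mathcal K$ with $\mathbb E_\nu\langle h,X-Y'\rangle\le\beta\eta$.

Choose $Y\in\mathcal K$ to minimize $F=\log\mathbb E_P\exp(|X-Y|^2/\beta^2)$, and put $R=X-Y$. If $R=0$ we are done. Otherwise take $h=R$ and $\nu\propto e^{|R|^2/\beta^2}P$. First-order optimality gives $\mathbb E_\nu\langle R,Y'-Y\rangle\le0$. Hence
$$\|R\|^2\le\mathbb E_\nu\langle R,X-Y'\rangle\le\beta\|R\|\sqrt{\Delta+\varepsilon}.$$
It follows that $F=\|R\|^2/\beta^2-\Delta\le\varepsilon$. ∎

To remove the remainder we need a one-period splitting.

**Lemma A1.** *Suppose the observers are separated and $Z$ is $\mathcal F_t$-measurable with mean zero. Then $Z=Z^1+Z^2$ for $\mathcal F_t$-measurable variables satisfying*
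$$\mathbb E[Z^i\mid\mathcal G^i_t]=0,\qquad|Z^i-Z/2|\le w:=|Z|/2+4\|Z\|_4.$$

**Proof.** Take events $S_i\in\mathcal G^i_t$, and put $p=P(S_1\cap S_2)$ and $d=P(S_1\triangle S_2)$. Applying (1) to $P(\cdot\mid S_1\cap S_2)$ when $p>0$ gives
$$p^{3/2}\le P(S_1)P(S_2)\le(p+d/2)^2.$$
If $p\le\frac12$, it follows that $d\ge2(1-2^{-1/4})p^{3/4}\ge p^{3/4}/4$. Hölder's inequality then gives $|\mathbb E[Z\mathbf 1_{S_1\cap S_2}]|\le4\|Z\|_4\,d$. So for $f_i=\mathbf 1_{S_i}$,
$$\big|\mathbb E[\tfrac12Z(f_1+f_2)]\big|\le\mathbb E\big[w\,|f_1-f_2|\big].\tag{A3}$$
Complementing both events changes neither side, so (A3) also holds when $p>\frac12$. Integrating over level sets extends it to all $\mathcal G^i_t$-measurable $f_i$.

By (A3), the functional $f_1-f_2\mapsto\mathbb E[\frac12Z(f_1+f_2)]$ is well defined. By Hahn–Banach it has the form $f\mapsto\mathbb E[uf]$, with $u$ measurable for $\mathcal F_t$ and $|u|\le w$. Take $Z^1=Z/2-u$ and $Z^2=Z/2+u$. ∎

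**Proof of Proposition 2(b).** Take $R$ from part (a), and set
$$r=\frac{R}{693J},\qquad V_t=\sum_{s\le t}r_s^2,\qquad\delta=(2\varepsilon)^{1/4},\qquad\tau=33\sqrt\delta.$$
Then $\mathbb Er_t=0$, $|r_t|\le0.3$ and $\mathbb Ee^{9V_T}\le1+2\varepsilon$. Our choice of $J$ gives $\tau\le1/(10\sqrt T)$.

*Step 1: splitting $r$.*

Let $Z=r_t^2e^{V_t}$. Since $Z^4\le(e^{2V_T}-1)^4\le e^{8V_T}-1$, we have $\|Z\|_4\le\delta$. Apply Lemma A1 to $Z-\mathbb EZ$ and add $\mathbb EZ/2$ to each part. The parts now sum to $Z$, lie in $[-8.5\delta,\,Z+8.5\delta]$, and have conditional means at most $\delta/2$.

Clipping both parts to $[0,Z]$ preserves their sum. This gives weights $\alpha^1_t,\alpha^2_t\in[0,1]$, summing to one, with $\mathbb E[\alpha^i_tZ\mid\mathcal G^i_t]\le9\delta$. Put $u^i_t=\alpha^i_tr_t$ and $\bar u^i_t=\mathbb E[u^i_t\mid\mathcal G^i_t]$. Then
$$\mathbb E\big[(u^i_t)^2e^{V_t}\mid\mathcal G^i_t\big]\le9\delta,\qquad|\bar u^i_t|\le3\sqrt\delta.\tag{A4}$$
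The variable $\bar u^1_t+\bar u^2_t$ has mean zero. Lemma A1 splits it into parts $e^1_t,e^2_t$ bounded by $30\sqrt\delta$. Set $y^i=u^i-\bar u^i+e^i$. Then
$$y^1+y^2=r,\qquad\mathbb E[y^i_t\mid\mathcal G^i_t]=0,\qquad|y^i_t|\le|u^i_t|+\tau\le1.$$

*Step 2: $y^i/2$ is concealed from observer $i$.*

Drop the index $i$ and fix a $\mathcal G$-adapted $\phi$. Define
$$H_t=\sum_{s\le t}\phi_s^2,\qquad S_t=\sum_{s\le t}\phi_sy_s,\qquad z_t=e^{-2H_t},$$
$$g_t=|u_t|e^{V_t/2}+\tau,\qquad\Sigma=\sum_te^{-H_t/2}|\phi_t|g_t.$$
We must show $\mathbb E[z_Te^{S_T}]\le1$. By (A4), $\mathbb E[g_t^2\mid\mathcal G_t]\le4\tau^2$. Also $\sum_te^{-H_t}\phi_t^2\le1-e^{-H_T}\le1-z_T$. Cauchy–Schwarz therefore gives
$$\mathbb E\Sigma^2\le4T\tau^2\,\mathbb E(1-z_T)\le\tfrac1{25}\mathbb E(1-z_T).\tag{A5}$$
Since $\mathbb E[z_t\phi_ty_t]=0$, summation by parts gives
$$\mathbb E[z_Te^{S_T}]-1=\mathbb E\sum_tz_t\big(e^{S_t}-e^{S_{t-1}}-\phi_ty_t\big)-\mathbb E\sum_t(z_{t-1}-z_t)e^{S_{t-1}}.\tag{A6}$$

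For the first sum, put $m'_t=\sum_{s\le t}|\phi_su_s|$ and $m''_t=\tau\sum_{s\le t}|\phi_s|$. Then $m'_t\le(H_t+V_t)/2$ and $e^{m''_t}\le e^{\sqrt{H_t}/10}\le2e^{H_t/2}$. Hence
$$e^{m'_t+m''_t}-1\le e^{m''_t}\Big(\sum_{s\le t}|\phi_su_s|e^{m'_s}+m''_t\Big)\le2e^{H_t}\sum_{s\le t}|\phi_s|g_s.$$
The $t$-th term of the first sum is at most $z_t|\phi_t|g_t\,(e^{m'_t+m''_t}-1)$. So the first sum is at most $2\Sigma^2$.

The second sum is at least $e^{-1}(1-z_T)$ if $S_t\ge-1$ for all $t$. Otherwise, let $t$ be the first time with $S_t<-1$. The sum is then at least $e^{-1}(1-z_t)$, and $z_t\le z_tS_t^2\le\Sigma^2$. In both cases it is at least $e^{-1}(1-z_T-\Sigma^2)$.

By (A5), the right side of (A6) is at most $\big(\frac2{25}-\frac{24}{25e}\big)\mathbb E(1-z_T)\le0$. Replacing $\phi$ by $\phi/2$ shows that $y^i/2\in\mathcal C^i(P)$.

Thus $R\in1386J(\mathcal C^1(P)+\mathcal C^2(P))$. These sets are convex and contain $0$, and $100+1386\le1500$, which proves (b). ∎

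**Proof of Lemma 1.** We have $\mathbb E[\xi^i_t\mid\mathcal G^i_t]=\mathbb E[A^i_t\mid\mathcal G^i_t]/10=0$, which is the first claim.

Let $d(m\|c)$ be the relative entropy between signs with means $m$ and $c$. Pinsker's inequality says $(m-c)^2\le2d(m\|c)$. For $|c|\le1/10$, using $xy\le x^2/8+2y^2$,
$$d(m\|0)=d(m\|c)+d(c\|0)+(m-c)\operatorname{artanh}c\le\tfrac54d(m\|c)+4c^2.\tag{A7}$$

Fix $\nu$, and put $m^i_t=\mathbb E_\nu[\xi^i_t\mid\mathcal G^i_t]$ and $\phi^i_t=\mathbb E_\nu[A^i_t\mid\mathcal G^i_t]$. The Gibbs inequality and (2) give $\mathbb E_\nu|\phi^i|^2\le2\,\mathrm{KL}(\nu)$. Under $P_A$, the two signs in period $t$ are independent given $\mathcal F_t$. Joint convexity of $d$ and the chain rule therefore give
$$\sum_{i,t}\mathbb E_\nu\, d\big(m^i_t\,\|\,\phi^i_t/10\big)\le\sum_{i,t}\mathbb E_\nu\, d\big(\mathbb E_\nu[\xi^i_t\mid\mathcal F_t]\,\|\,A^i_t/10\big)\le\mathrm{KL}(\nu).$$
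Since $\mathrm{KL}_i(\nu)\le\sum_t\mathbb E_\nu d(m^i_t\|0)$, inequality (A7) yields
$$\mathrm{KL}_1(\nu)+\mathrm{KL}_2(\nu)\le\big(\tfrac54+\tfrac{16}{100}\big)\mathrm{KL}(\nu)=1.41\,\mathrm{KL}(\nu).$$

To pass to a neighborhood we use the argument of Holley and Stroock (1987). For $g\ge0$, define
$$\mathrm{Ent}_P(g\mid\mathcal G)=\inf_c\ \mathbb E_P[g\log(g/c)-g+c],$$
where $c$ ranges over positive $\mathcal G$-measurable functions. Write $\mathrm{Ent}_P(g)$ when $\mathcal G$ is trivial. Inequality (1) with constant $\theta$ is equivalent to
$$(2-\theta)\,\mathrm{Ent}_P(g)\le\sum_i\mathrm{Ent}_P(g\mid\mathcal G^i_T)\qquad\text{for all }g\ge0.$$
The integrand is nonnegative. So if $P_{A'}/P_A\in[1/1.08,\,1.08]$, this inequality holds under $P_{A'}$ with coefficient $0.59/1.08^2>\frac12$. That is separation, and the ratio condition holds for all $A'$ near $A$. ∎

**Proof of Proposition 3.** Using independent coins, round each $X_t$ to $\tilde X_t\in\{\pm1/\sqrt2\}$ with conditional mean $X_t/(\sqrt2\bar\kappa)$. By Hoeffding's lemma, $\tilde X$ is normalized. Apply the construction of Section 4.3 to $\tilde X$. Its law is the same under every $P_A$.

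The set of self-consistent pairs is closed in $\mathcal A$. By Lemma 1, it lies in an open set on which the observers are separated. Choose a continuous $\alpha:\mathcal A\to[0,1]$ equal to one on the closed set and zero outside the open set.

For (a), let $\Lambda=1500J$ with $J$ as in Proposition 2(b), and define
$$\Gamma(A)=\big\{A'\in\mathcal C^1(P_A)\times\mathcal C^2(P_A):\ \Lambda(A'^1+A'^2)=\alpha(A)\tilde X\big\}.$$
This set is nonempty. If $\alpha(A)=0$ it contains $0$, and otherwise we scale the splitting of Proposition 2(b) by $\alpha(A)$. It is also convex. Every defining constraint is continuous in $(A,A')$, so $\Gamma$ has closed graph.

Kakutani's theorem gives $A\in\Gamma(A)$. This $A$ is self-consistent, so $\alpha(A)=1$ and $\tilde X=\Lambda(A^1+A^2)$.

Generate the signs by (3), and set
$$M^j=10\sqrt2\,\bar\kappa\Lambda\,\xi^j\quad(j=1,2),\qquad M^3=X-M^1-M^2.$$
These processes are causal and bounded by $30\bar\kappa\Lambda$. Lemma 1 gives $\Pi(M^1)=\Pi(M^2)=0$. The field $\mathcal E_t=\sigma(X,\tilde X_{<t},\xi^1_{<t},\xi^2_{<t})$ contains the past of $M^3$, and
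$$\mathbb E[M^3_t\mid\mathcal E_t]=\sqrt2\,\bar\kappa\ \mathbb E\big[\tilde X_t-\Lambda(A^1_t+A^2_t)\mid\mathcal E_t\big].\tag{A8}$$
The right side vanishes, which proves (a).

For (b), take $\Lambda=100J$ and replace the equality in $\Gamma$ by
$$\mathbb E_{P_A}\big|\alpha(A)\tilde X-\Lambda(A'^1+A'^2)\big|^2\le(231J)^22^{-J}T.$$
The set is nonempty by Proposition 2(a) and Jensen's inequality, and the fixed-point argument is unchanged. Now (A8) gives $\Pi(M^3)\le2\bar\kappa^2(231J)^22^{-J}T\le2^{-J}B^2T$. ∎

**Proof of Theorem 1.**

*Step 1: a one-period randomization.* Given $m\in[-1,1]$, we construct $(\zeta,U,U')$ so that the law of $\zeta$ is affine in $m$, while the marginal laws of $U$ and $U'$ do not depend on $m$.

For the bounded shape, let $U$ be uniform on $[-1,1]$, and put $\zeta=\operatorname{sign}(m-U)$ and $U'=m-\zeta-U$. Then $\zeta$ has mean $m$, $U'$ is uniform on $[-1,1]$, and $\zeta+U+U'=m$. Set $v=\sqrt{3/5}$ and $c=v$.

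For the Gaussian shape, let $\zeta$ have density $\gamma(x)\big(1+\frac{\sqrt e}5m\sin x\big)$, where $\gamma$ is the standard normal density. Its mean is $m/5$. Since $\sqrt e/5<1/3$, its negative log-density has second derivative at least $1/2$. We use the following fact (Hua et al. 2026, Corollary 2.5):

> If $W$ has density $e^{-V}$ with $V''\ge1$, then $W-\mathbb EW$ is the sum of two, possibly dependent, standard normal variables.

Applied to $\zeta/\sqrt2$, it gives $\zeta+U+U'=m/5$ with $U,U'\sim\mathcal N(0,2)$. The sets of such couplings are compact and have closed graph in $m$, so a coupling can be selected measurably in $m$. Set $v=1/\sqrt5$ and $c=v/5$.

In both cases the triple satisfies $v(\zeta+U+U')=cm$. The law of $\zeta$ has $\chi^2$-divergence at most $m^2$ from its law at $m=0$.

*Step 2: the allocation.* Take $M^1,M^2,M^3$ and $B$ from Proposition 3, and suppose $\sigma\ge60B/N$. Put $n_0=\lfloor N/3\rfloor\ge N/5$, so that $c\sigma n_0\ge B$. For each $j$, give $n_0$ sellers the input $m^n=M^j/(c\sigma n_0)$. Give any remaining sellers the input $m^n=0$.

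Apply Step 1 to every $m^n_t$ with independent randomness. With indices modulo $N$, set
$$Z_{nt}=v\big(\zeta^n_t+U^{n+1}_t+U'^{\,n+2}_t\big).$$
Then $\sigma\sum_nZ_{nt}=c\sigma\sum_nm^n_t=X_t$, so the policy is admissible.

Because $N\ge3$, the indices $n,n+1,n+2$ are distinct. Given all inputs, the three sequences forming $Z_n$ are therefore independent, and the last two have fixed i.i.d. laws. Hence the three are also independent unconditionally.

By affinity, the law of $\zeta^n_t$ given $\zeta^n_{<t}$ is that of Step 1 with parameter
$$\mathbb E[m^n_t\mid\zeta^n_{<t}]=\mathbb E\big[\,\mathbb E[m^n_t\mid m^n_{<t}]\ \big|\ \zeta^n_{<t}\big].$$
Relative entropy is at most $\chi^2$-divergence. The chain rule, Jensen's inequality and data processing now give
$$\mathrm{KL}\big(\mathrm{law}(Z_n)\,\|\,q^{\otimes T}\big)\le\Pi(m^n)\le\max_j\Pi(M^j)/B^2.\tag{A9}$$

*Step 3: the three claims.* With Proposition 3(a), the right side of (A9) is zero. This proves (b), and also its analogue for the Gaussian shape.

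For (c), use Proposition 3(b) with $J=\lceil\log_2(1/\epsilon)\rceil$, and permute the sellers uniformly at random at time zero. The policy becomes neutral, and (A9) survives by convexity.

For (a), let $p=\lceil\bar\kappa^2/\kappa^2\rceil$. Replace period $t$ by $p$ subperiods, each with centered demand $X_t/\sqrt p$. The new process has amplitude and subgaussian constant at most $\kappa$. Whiten it with the Gaussian analogue of (b), and let $Z_{nt}$ be $p^{-1/2}$ times the sum of seller $n$'s noise over the subperiods of $t$. These variables are i.i.d. standard normal over $t$, depend causally on demand, and satisfy $\sigma\sum_nZ_{nt}=X_t$. Finally, $\log(2Tp)\le2\log(2T\bar\kappa/\kappa)$. ∎

**Proof of Corollary 1.** Lead-time demand is independent of the seller's history and has law $\mathcal N\big((L+1)\mu/N,\,(L+1)\sigma^2\big)$. The stated level is its $b/(h+b)$ quantile. ∎

**Proof of Corollary 2.** The allocations of Theorem 1(b) are nonnegative because $3\sigma\le\mu_t/N$. Let $s_{nt}$ be their partial sums over sellers, with $s_{0t}=0$. Draw independent uniform variables $u_t\in[0,1)$, and give seller $n$
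$$\lfloor s_{nt}+u_t\rfloor-\lfloor s_{n-1,t}+u_t\rfloor$$
orders. These are nonnegative integers summing to $D_t$. Given all the fractional allocations, each seller receives independent unbiased roundings of its own entries. Independence over time and equality of laws are therefore preserved. ∎

**Proof of Theorem 2.** Height $h$ contributes $k^{k-h}\cdot k2^{h-1}\cdot k$ periods, so $T\le2k^{k+1}$.

*Step 1: splitting with foresight.* Condition on all pair choices. Regard period $(v,\ell,i)$ as an edge between the sign $x_{v,\ell}$ and the leaf sign $\theta_{v,\ell,i}$. The edges with $i=j_v$ form a forest, since each $x_{v,\ell}$ lies on only one of them.

Orient each remaining edge away from $x_{v,\ell}$ if $i=i_v$, and toward it otherwise. A leaf sign is discarded at most once, so every out-degree is at most one. Along a directed path, the heights of the $x$-vertices strictly increase. Hence these edges also form a forest.

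Products of independent fair signs along the edges of a forest are i.i.d. fair signs. Cauchy–Schwarz across the two forests gives $\kappa\le\sqrt2$. Let $\zeta$ be a fresh sequence of fair signs, and let $\xi^j$ equal $X$ on forest $j$ and $\zeta$ elsewhere. Then $X=\xi^1+\xi^2-\zeta$.

*Step 2: a causal policy leaks.* Let $Y_n=\sigma Z_n$ come from an admissible white policy. We may assume $2N^2\sigma^2\le k$, since otherwise the claim holds. Fix $(v,\ell)$ and put $w_{ni}=Y_{n,(v,\ell,i)}X_{(v,\ell,i)}$. Since $\sum_{n,i}w_{ni}=k$, Cauchy–Schwarz gives
$$\sum_n\mathbb E\sum_{i\ne j}w_{ni}w_{nj}\ge\frac{k^2}N-Nk\sigma^2\ge\frac{k^2}{2N}.\tag{A10}$$

Call the root active, and call the two chosen children of each active node active. There are $m=k^22^{k-1}$ pairs $(v,\ell)$ with $v$ active. Let $Q_n$ be the sum of $w_{ni_v}w_{nj_v}$ over these pairs.

By causality, the allocations at $v$ are independent of its uniform pair $(i_v,j_v)$ and of the higher choices that determine whether $v$ is active. Thus (A10) gives
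$$\sum_n\mathbb EQ_n\ge m/(2N).\tag{A11}$$

*Step 3: a white stream cannot leak so much.* The signs $x_{v,\ell}$ cancel in $Q_n$. So $Q_n$ is a sum of $m$ terms $\pm Y_{nt}Y_{nt'}$ on disjoint pairs of periods. This quadratic form is determined by the choices at fewer than $2^k$ active nodes and by the $k2^k$ signs in the root's list. The number of possible forms is at most
$$k^{2\cdot2^k}\,2^{k2^k}\le4^{k2^k}\le e^{3m/k}.$$
For independent variables $Y,Y'$ with subgaussian constant $\sigma$, and $\lambda^2\sigma^4\le\frac12$,
$$\mathbb Ee^{\pm\lambda YY'}\le(1-\lambda^2\sigma^4)^{-1/2}\le e^{\lambda^2\sigma^4}.$$
Bound $e^{\lambda Q_n}$ by the sum over all possible forms, and take $\lambda\sigma^2=\sqrt{3/k}$. Jensen's inequality gives $\mathbb EQ_n\le2\sigma^2m\sqrt{3/k}$.

Combined with (A11), this gives $(N\sigma)^4\ge k/48$, and hence $N\sigma\ge k^{1/4}/3$. The last assertion follows from $k\ge c\log T/\log\log T$ for a universal $c>0$. ∎
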